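# Global Solution of Separable Systems with Difference-of-Convex Terms and Sharp Zeros in $O(\sqrt{\log(1/\varepsilon)})$ Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolev's interval method encloses all zeros of a separable system of $n$ equations and converges quadratically under smoothness and non-singularity assumptions. This paper treats systems whose terms are arbitrary differences of convex Lipschitz functions, with a convex control function supplied for each variable, and whose residual grows at least linearly near each zero. Arithmetic is exact. Work is counted in calls, each of which inspects the end points of one interval and finds one tangent of prescribed slope, as in Kolev's method. The proposed method encloses all zeros to width $\varepsilon$ with a bounded number of subdivisions and $n\sqrt{2\log_2(1/\varepsilon)}+O(1)$ calls per output box. On an explicit class with one output box, no deterministic method using such calls has a smaller leading term, and deterministic methods using only values and derivatives need $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ evaluations. Convergence is quadratic for almost every right-hand side. It is also quadratic for piecewise smooth terms and control functions, even at kinks.

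## 1. Introduction

Let $X^{(0)}\subset R^n$ be a box and let $f:X^{(0)}\to R^n$ be continuous and separable:

$$f_i(x)=\sum_{j=1}^n f_{ij}(x_j),\qquad i=1,\dots,n. \tag{1.1}$$

We study the following global solution problem. Throughout, norms are maximum norms and logarithms have base 2.

THE GS PROBLEM. *Given $\varepsilon>0$, cover all zeros of $f$ in $X^{(0)}$ by boxes of width at most $\varepsilon$, whose number stays bounded as $\varepsilon\to0$.*

Kolev [9, Theorem 2.1] encloses the zeros by means of a linear system with a real matrix and an interval right-hand side. This enclosure is valid for continuous terms. His convergence theorem [9, Theorem 2.4] is much more restrictive. It gives a quadratic rate when the Jacobian is non-singular and the boxes are already known to contract to a zero, and its proof uses bounded second derivatives. At a kink the iteration can be merely linear (Section 2.4). The other relevant results fall into three groups.

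1. Enclosure methods based on slopes [10], Bernstein forms [12] or Chebyshev expansions [14] have quadratic convergence theories for smooth systems with simple zeros. The termination analysis of Xu and Yap [20] concerns the same class.

2. Kearfott [8] and Chen [3] give interval operators and verification tests for non-smooth equations. I know of no superlinear bound for the widths of such enclosures that covers all convex terms.

3. Semismooth Newton methods [15], [16] and related iterations [2], [6], [7] converge superlinearly near one zero, but do not enclose the zero set. An order greater than one requires a remainder estimate that convex functions need not satisfy. For one convex equation with slopes between positive constants, Radzik's inequality for Newton's method [17] gives an error $(C/k)^k$ after $k$ steps. This means $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ steps, the best bound I know that uses only convexity and slope bounds.

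In this paper each $f_{ij}$ is a difference of convex Lipschitz functions, and a control function (Section 2.1) is supplied for each variable. The kinks may be dense. Non-singularity is replaced by the requirement that every zero $x^*$ be *sharp*: for some $c>0$,

$$\|f(x)\|\ge c\|x-x^*\|\quad\text{for all }x\in X^{(0)}\text{ near }x^*. \tag{1.2}$$

The unit of work is a *call*, which inspects the end points of one interval and finds one tangent of prescribed slope. An iteration of Kolev's method does this for every variable. Arithmetic and calls are exact.

Under these assumptions, all $p$ zeros are enclosed with at most

$$Mn\sqrt{2\log(1/\varepsilon)}+O(1) \tag{1.3}$$

calls, where $M$ is the number of output boxes for small $\varepsilon$ and $p\le M\le2^np$ (Theorem 2.2). Thus $k$ calls per variable give a width $2^{-k^2/2+O(k)}$ in each of these boxes. No good initial box is needed. Under a one-sided smoothness condition, which allows kinks, the square root improves to $\log\log(1/\varepsilon)$.

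Theorem 2.3 shows that on a class with $M=1$ the leading term of (1.3), including its constant, is optimal among deterministic methods that use calls. It also shows that no deterministic method using only values and derivatives reaches this order.

The idea is to centre the enclosure at a tangent point that halves the variation of the slope. A variable whose solution value is close to its centre contributes little error. The variable that dominates the error is therefore far from its centre, and shrinking its interval removes half of its slope variation. The contraction factor is proportional to that variation, so successive factors are at most $1,\frac12,\frac14,\dots$.

Several ingredients are known. Centred slope forms come from [10], control functions from [19], and the slope bisection point from sandwich approximation of convex functions [1], [18]. Componentwise updating is in [9]. Linear programming is used for enclosures in [9], [22] and for Newton steps in [6]. The lower bound uses a resisting oracle [13]; a related lower bound for probing convex curves appears in [4].

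Section 2 contains the method, its convergence theory, the lower bound and an example. Section 3 extends the convergence theorem to factorable systems. Section 4 states the remaining limitations.

## 2. Solving Separable Systems

### 2.1. The Method

Write $g_j=(f_{1j},\dots,f_{nj})^T$, so that $f(x)=\sum_jg_j(x_j)$. Let $w(I)$ be the length of an interval, $w(X)=\max_jw(X_j)$ and $w_0=w(X^{(0)})$. Intervals have positive length, except possibly the sides of output boxes.

The standing assumption is that a *control function* $h_j$ is given for each $j$. This is a convex Lipschitz function on $X_j^{(0)}$ such that

$$h_j+f_{ij}\ \text{ and }\ h_j-f_{ij}\ \text{ are convex},\qquad i=1,\dots,n. \tag{2.1}$$

If $f_{ij}=p_{ij}-q_{ij}$ with $p_{ij},q_{ij}$ convex and Lipschitz, one may take $h_j=\sum_i(p_{ij}+q_{ij})$. If $|f_{ij}''|\le K$ for all $i$, one may take $h_j(\tau)=K\tau^2/2$.

PROCEDURE 1 (one call). The input is an index $j$ and an interval $I=[l,u]\subseteq X^{(0)}_j$. Evaluate $\alpha=h_j'(l+)$, $\beta=h_j'(u-)$ and

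$$a_j(I)=\frac{g_j(u)-g_j(l)}{u-l},\qquad v_j(I)=\beta-\alpha .$$

Then find the smallest minimizer $t_j(I)$ of $h_j(\tau)-\frac12(\alpha+\beta)\tau$ on $I$, and evaluate $g_j$ there.

For differentiable $h_j$ the minimization amounts to solving $h_j'(\tau)=(\alpha+\beta)/2$. Kolev solves an equation of this kind for each $f_{ij}$ [9, (2.7)].

LEMMA 2.1.

*a) Any two difference quotients or one-sided derivatives of $g_j$ taken within $I$ differ in norm by at most $v_j(I)$.*

*b) If $I'\subseteq I$, then $v_j(I')\le v_j(I)$. If also $t_j(I)$ is not interior to $I'$, then $v_j(I')\le v_j(I)/2$.*

*Proof.* The right derivatives of $h_j\pm f_{ij}$ are non-decreasing. Hence two values of the right derivative of $f_{ij}$ in $(l,u)$ differ by at most $\beta-\alpha$. Difference quotients are averages of these values, and one-sided derivatives are limits of difference quotients. This proves a).

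The first part of b) follows from convexity. Let $t=t_j(I)$. Minimality gives $h_j'(t-)\le(\alpha+\beta)/2$ if $t>l$, and $h_j'(t+)\ge(\alpha+\beta)/2$ if $t<u$. Since $I'$ lies in $[l,t]$ or in $[t,u]$, the second part follows. □

For a box $X\subseteq X^{(0)}$, apply Procedure 1 to each side. Let $A$ be the real matrix with columns $a_j$, let $t=(t_1,\dots,t_n)$, and put

$$V=\sum_jv_j,\qquad R(x)=f(t)+A(x-t),\qquad E(x)=\sum_jv_j|x_j-t_j| .$$

By Lemma 2.1a and the triangle inequality,

$$\|f(x)-R(x)\|\le E(x)\le E(y)+V\|x-y\|,\qquad x,y\in X. \tag{2.2}$$

Let $\Lambda$ be the value of $\|A\|+V$ for $X^{(0)}$. Lemma 2.1 also shows that $f$ is $\Lambda$-Lipschitz, and that $\|A\|\le\Lambda$ and $V\le\Lambda$ for every subbox.

There are two ways to obtain an enclosure from (2.2). The first solves one real linear system.

PROCEDURE 2. Report *failure* if $A$ is singular or if $\gamma V>1/2$, where $\gamma=\|A^{-1}\|$. Otherwise let $\hat y=t-A^{-1}f(t)$, let $y$ be its componentwise projection onto $X$, and put $\rho=2\gamma E(y)$. *Reject* $X$ if $\|y-\hat y\|>\rho$. Otherwise return $(y,\rho)$.

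The second uses linear programming and never reports failure.

PROCEDURE 3. Let $y$ minimize $\Phi(x)=\|R(x)\|+E(x)$ on $X$, and put

$$P=\{x\in X:\ \|R(x)\|\le E(y)+V\|x-y\|\}.$$

*Reject* $X$ if $P$ is empty. Otherwise return $y$ and

$$\rho=\max\Big\{E(y),\ \max_{x\in P}\|x-y\|\Big\}.$$

Procedure 3 takes $2n+1$ linear programs. One gives $y$. The others maximize $\pm(x_i-y_i)$ subject to $x\in X$ and $\|R(x)\|\le E(y)\pm V(x_i-y_i)$; the union of their feasible sets is $P$.

THEOREM 2.1. *If Procedure 2 or 3 rejects $X$, then $X$ contains no zero. If it returns $(y,\rho)$, then every zero in $X$ lies in*

$$Y=X\cap\big(y+[-\rho,\rho]^n\big), \tag{2.3}$$

*and $\|f(y)\|\le2(1+\Lambda)\rho$.*

*Proof.* Consider Procedure 2 and a zero $x\in X$. Each $y_j$ lies between $\hat y_j$ and $x_j$, so both $\|x-y\|$ and $\|y-\hat y\|$ are at most $\|x-\hat y\|$. Since $R(x)=A(x-\hat y)$, (2.2) gives

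$$\|x-\hat y\|\le\gamma E(y)+\tfrac12\|x-\hat y\|.$$

Thus $\|x-\hat y\|\le\rho$, so $X$ is not rejected and $x\in Y$. Whenever a pair is returned, $1/\gamma\le\|A\|$ gives

$$\|f(y)\|\le\|A\|\rho+\rho/(2\gamma)\le2\Lambda\rho.$$

In Procedure 3 every zero in $X$ belongs to $P$ by (2.2). Moreover $\|f\|\le\Phi$ on $X$, and $y$ minimizes $\Phi$. Therefore

$$\max\{\|f(x)\|,\|f(y)\|\}\le\Phi(x)\le2E(y)+2V\|x-y\|,\qquad x\in P. \tag{2.4}$$

The right side is at most $2(1+\Lambda)\rho$. □

The complete method has two versions. Algorithm L uses Procedure 2, and Algorithm LP uses Procedure 3. All ties are broken by a fixed rule independent of $\varepsilon$.

ALGORITHMS L AND LP. Fix $\lambda_0>0$ with $\lambda_0\ge V(X^{(0)})$. Start with a list containing $X^{(0)}$ at depth 0. While the list is non-empty, remove a box $B$, of depth $d$ say, and process it as follows.

**Step 0.** Set $X=B$ and $\lambda=2^{-d}\lambda_0$. Apply Procedure 1 to all sides. If $\|f(t)\|>\Lambda w(B)$, discard $B$.

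**Step 1.** Apply Procedure 2 or 3 to $X$. On rejection, discard $B$. On failure, go to Step 4.

**Step 2.** If $2\rho\le\varepsilon$, output the box $Y$ of (2.3) and finish with $B$.

**Step 3** *(Reduction).* Choose $j$ maximizing $v_j|y_j-t_j|$. If

$$2\lambda\rho\le v_j|y_j-t_j|, \tag{2.5}$$

replace $X_j$ by $Y_j$, apply Procedure 1 to this side only, and return to Step 1. Otherwise go to Step 4.

**Step 4** *(Cutting).* Cut each side $B_j$ of the original box $B$ at its midpoint and at $t_j(B_j)$. Put the resulting boxes, at most $3^n$, on the list with depth $d+1$.

By Theorem 2.1 and the Lipschitz bound, no zero is lost. By Lemma 2.1b, a box of depth $d$ satisfies

$$w(B)\le2^{-d}w_0,\qquad V(B)\le2^{-d}\lambda_0. \tag{2.6}$$

The possible cut points in coordinate $j$ form a countable set $T_j$ that depends only on $h_j$ and $X_j^{(0)}$.

*Remark.* A reduction changes one column of $A$. In Algorithm L it therefore costs one call and $O(n^2)$ operations, by a rank-one update of $A^{-1}$. So $n$ reductions have the same order of cost as one iteration of Kolev's method.

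### 2.2. Convergence Properties

The basic estimate needs no assumption on the zeros.

LEMMA 2.2. *Let $\varepsilon\ge0$ and consider the processing of one box. At every reduction of side $j$,*

$$w(Y_j)\le2\rho\le\frac{v_j(X_j)}{\lambda}\,w(X_j),\qquad v_j(Y_j)\le\tfrac12v_j(X_j). \tag{2.7}$$

*At the $m$-th reduction of that side, $2\rho\le2^{-m(m-1)/2}w_0$. If $0<\varepsilon<w_0$, the box costs at most $n\big(2+\sqrt{2\log(w_0/\varepsilon)}\big)$ calls.*

*Proof.* The first part of (2.7) follows from (2.5), because $y_j,t_j\in X_j$. Step 3 is reached only if $2\rho>\varepsilon\ge0$, and $v_j\le\lambda$ by (2.6). Hence (2.5) gives $|y_j-t_j|\ge2\rho>\rho$. So $t_j\notin Y_j$, and Lemma 2.1b gives the second part.

Before the $m$-th reduction of side $j$ we thus have $v_j/\lambda\le2^{-(m-1)}$. Multiplying these factors gives the bound on $2\rho$. That reduction takes place only if $2\rho>\varepsilon$, which implies $(m-1)^2<2\log(w_0/\varepsilon)$. Summing over $j$ and adding the $n$ calls of Step 0 completes the proof. □

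It remains to show that cutting stops. Call a zero $x^*$ *regular* if every matrix whose $j$-th column is a one-sided derivative of $g_j$ at $x_j^*$, $j=1,\dots,n$, is non-singular. This is the separable form of strong BD-regularity [15]. A regular zero is sharp, since $f(x)=J(x-x^*)+o(\|x-x^*\|)$ with $J$ one of these finitely many matrices. Sharp zeros are isolated, so if all zeros in $X^{(0)}$ are sharp there are finitely many.

LEMMA 2.3. *Let $x^*$ be a regular zero if Procedure 2 is used, or a sharp zero if Procedure 3 is used. There are $r,\Gamma>0$ with the following property. On every box $X\subseteq X^{(0)}\cap(x^*+[-r,r]^n)$ with $V\le1/\Gamma$, the procedure either rejects $X$ or returns a pair with*

$$\rho\le\Gamma E(y). \tag{2.8}$$

*The box need not contain $x^*$.*

*Proof.* For Procedure 3, choose $r$ and $c\le1$ so that (1.2) holds within distance $r$ of $x^*$, and put $\Gamma=8/c$. For $x\in P$, (2.4) gives

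$$c\|x-y\|\le\|f(x)\|+\|f(y)\|\le4E(y)+\tfrac c2\|x-y\|.$$

Hence $\|x-y\|\le\Gamma E(y)$. Since $\Gamma\ge1$, (2.8) follows.

For Procedure 2, let $\gamma^*$ be the largest norm of the inverses of the matrices in the definition of regularity, and put $\Gamma=4\gamma^*$. Let $U_j^-$ and $U_j^+$ be the parts of $[x_j^*-r,x_j^*]$ and $[x_j^*,x_j^*+r]$ in $X_j^{(0)}$, with $v_j=0$ on a single point. One-sided continuity of the derivative of a convex function gives $v_j(U_j^\pm)\to0$ as $r\to0$. Choose $r$ so that these $2n$ numbers sum to at most $1/\Gamma$.

If $x_j^*$ is interior to $X_j$, Lemma 2.1a puts $a_j$ within $v_j(X_j)$ of a one-sided derivative of $g_j$ at $x_j^*$. Otherwise $X_j$ lies in $U_j^-$ or $U_j^+$, and the same holds with the corresponding $v_j(U_j^\pm)$. So $\|A-J\|\le2/\Gamma=1/(2\gamma^*)$ for one of the matrices $J$. Consequently $A$ is non-singular, $\gamma\le2\gamma^*$ and $\gamma V\le1/2$. There is no failure, and $\rho=2\gamma E(y)\le\Gamma E(y)$. □

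*Remark.* For $h_j(\tau)=K\tau^2/2$, the point $t$ is the midpoint of $X$, and (2.8) gives $w(Y)\le n\Gamma Kw(X)^2$. This is the quadratic estimate of [9, Theorem 2.4] for the present enclosure.

We now come to the main result. Let $N(\varepsilon)$ be the total number of calls.

THEOREM 2.2. *Assume (2.1). Suppose that all zeros in $X^{(0)}$ are sharp and Algorithm LP is used, or that all are regular and Algorithm L is used. Let $p$ be the number of zeros. There are constants $C$ and $M$, independent of $\varepsilon\in(0,w_0)$, with $p\le M\le2^np$, such that the following statements hold.*

*a) The algorithm stops after processing at most $C$ boxes. Its output boxes have width at most $\varepsilon$ and cover all zeros. For small $\varepsilon$ there are exactly $M$ of them, and each contains exactly one zero. If $x_j^*\notin T_j$ for all zeros $x^*$ and all $j$, then $M=p$.*

*b) The number of calls satisfies*

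$$N(\varepsilon)\le Mn\sqrt{2\log(w_0/\varepsilon)}+C.$$

*c) Suppose also that there is $K>0$ such that, for every zero $x^*$ and every $j$,*

$$v_j(I)\le Kw(I)\quad\text{whenever }x_j^*\text{ is an end point of }I. \tag{2.9}$$

*Then the convergence is quadratic:*

$$N(\varepsilon)\le Mn\log\log(4w_0/\varepsilon)+C.$$

*d) If all $h_j$ are piecewise linear with finitely many pieces, the algorithm stops even for $\varepsilon=0$ and outputs the zeros exactly.*

Condition (2.9) permits a jump of $h_j'$ at $x_j^*$.

*Proof.* We first bound the depth, for any $\varepsilon\ge0$. Take $r$ and $\Gamma$ in Lemma 2.3 common to all zeros. By compactness there is $\mu>0$ such that $\|f(x)\|<\mu$ only within distance $r/2$ of a zero. Choose $d$ with

$$2^{-d}w_0\le r/2,\qquad\Lambda2^{-d}w_0<\mu,\qquad2n\Gamma2^{-d}\lambda_0\le1 .$$

A box $B$ of depth $d$ that survives Step 0 has $\|f(t)\|<\mu$, so all of $B$ is within distance $r$ of a zero. Every $X\subseteq B$ has $V\le\lambda\le1/\Gamma$. By Lemma 2.3 there is no failure, and every returned pair satisfies

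$$2\lambda\rho\le2\lambda\Gamma E(y)\le E(y)/n\le\max_jv_j|y_j-t_j|. \tag{2.10}$$

Thus (2.5) always holds and $B$ is not cut. The number of boxes is therefore bounded independently of $\varepsilon$. With Lemma 2.2, this proves termination for $\varepsilon>0$. The output boxes cover the zeros because no zero is lost.

Next, process each box separately with $\varepsilon=0$, possibly without end. This generates a finite family of boxes. Call a member *terminal* if it is never discarded or cut, and let $M$ be the number of terminal boxes.

A terminal box either produces an output with $\rho=0$ or is reduced infinitely often. By Lemma 2.2, the infimum of its radii $\rho$ is 0 in both cases. The residual bound in Theorem 2.1 and compactness show that it contains a zero. Any two of its zeros are within $2\rho$ of each other for every such radius, so it contains exactly one.

Every zero lies in a terminal box. Terminal boxes have disjoint interiors, so at most $2^n$ of them contain a given point. Two of them can share a point only on a cutting plane. This gives $p\le M\le2^np$ and the criterion for $M=p$.

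For $\varepsilon>0$, the steps performed on a box are an initial part of those performed for $\varepsilon=0$. A non-terminal box takes finitely many steps for $\varepsilon=0$, and all its radii that reach Step 2 are positive. The non-terminal boxes therefore cost a bounded number of calls in total, and for small $\varepsilon$ they are treated exactly as for $\varepsilon=0$. Each terminal box then produces one output box. This completes a). Applying Lemma 2.2 to the terminal boxes gives b).

For c), fix a terminal box, its zero $x^*$, and a side $j$ that is reduced infinitely often when $\varepsilon=0$. Sides reduced finitely often contribute only a constant. Let $\omega_m$ be the width of side $j$ after $m$ reductions. By Lemma 2.2, both $\omega_m$ and $v_j(X_j)$ tend to 0.

Suppose $h_j'$ jumps at $x_j^*$. Once $v_j(X_j)$ is smaller than the jump, $x_j^*$ cannot be interior to $X_j$. It is then an end point, and (2.9) gives $v_j(X_j)\le Kw(X_j)$. If there is no jump, the same inequality follows by applying (2.9) to the parts of $X_j$ on either side of $x_j^*$.

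Hence there is $m_0$ with $(K/\lambda)\omega_{m_0}\le1/2$ such that, for $m\ge m_0$, reduction number $m+1$ satisfies

$$\omega_{m+1}\le2\rho\le(K/\lambda)\,\omega_m^2 .$$

Reduction number $m_0+k$ therefore has $2\rho\le(\lambda/K)2^{-2^k}$. It is performed only if $2\rho>\varepsilon$, so $k\le\log\log(4w_0/\varepsilon)+O(1)$. Summing over sides and terminal boxes proves c).

In d), each $v_j$ takes finitely many values. A reduction requires $v_j>0$ and at least halves it, so there are finitely many reductions. Every terminal box thus ends with $\rho=0$. □

For almost every right-hand side, no hypothesis on the zeros is needed.

COROLLARY 2.1. *Assume only (2.1). For almost every $b\in R^n$, all zeros of $f-b$ are regular and satisfy (2.9), and $M=p$. Both algorithms then solve $f(x)=b$ with $pn\log\log(4w_0/\varepsilon)+O(1)$ calls at most, where $p$ and the constant depend on $b$.*

*Proof.* Subtracting $b$ from $g_1$ changes neither $h_j$ nor $T_j$. Let $Z_j$ consist of $T_j$, the end points of $X_j^{(0)}$, and the points where the monotone function $\tau\mapsto h_j'(\tau+)$ has no finite derivative. By Lebesgue's theorem $Z_j$ is a null set.

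At $\tau\notin Z_j$ we have $v_j(I)=O(w(I))$ for intervals containing $\tau$. So (2.9) holds there, and $g_j$ is differentiable there by Lemma 2.1a.

Let $S$ be the set of points $x$ with some $x_j\in Z_j$, together with the other points at which $\det f'(x)=0$. The area formula for Lipschitz maps [5, Section 3.3] states that

$$\int_{R^n}\#\big(S\cap f^{-1}(b)\big)\,db=\int_S|\det f'(x)|\,dx .$$

The right side vanishes, so almost no $b$ has a preimage in $S$. Theorem 2.2 applies to all other $b$. □

*Remark.* Theorem 2.2a does not certify existence at a given $\varepsilon$. The usual contraction test (compare [11]) can be added for this purpose. If $\gamma V\le1/2$ for $B$, then $x\mapsto x-A^{-1}f(x)$ has Lipschitz constant at most $1/2$ on $B$. Hence $B$ contains exactly one zero whenever it contains the cube of radius $2\gamma\|f(y)\|$ about $y$. In Algorithm L this test succeeds for small $\varepsilon$ at every zero interior to its terminal box.

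### 2.3. Optimality of the Rate

Put $\nu=1/(16n^2)$. Let $\mathcal F$ be the class of systems $f_j(x)=\varphi_j(x_j)$ on $[-1,1]^n$ in which each $\varphi_j$ is convex, has all difference quotients in $[1,1+\nu]$, and satisfies $\varphi_j(-1)<0<\varphi_j(1)$. Take $h_j=\varphi_j$ and $\lambda_0=1/(16n)$.

Such a system has one zero, (1.2) holds globally with $c=1$, and $\gamma\le1$ on every box. So Procedure 2 never fails, (2.8) holds for both procedures with $\Gamma=8$, and (2.10) holds already at depth 0. Neither algorithm makes a cut, and Lemma 2.2 gives

$$N(\varepsilon)\le n\sqrt{2\log(2/\varepsilon)}+2n\quad\text{for every system in }\mathcal F. \tag{2.11}$$

To compare this with other methods, allow two kinds of query about a function $\varphi_j$.

- A *point query* names at most two points. It receives the value and all existing one-sided derivatives, of every order, at each.
- A *slope query* names a number $\sigma$. It receives the set of minimizers of $\varphi_j(\tau)-\sigma\tau$ on $[-1,1]$, and the same data at these minimizers.

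A *call* now means any point query followed by any slope query about the same function. By convexity, these data also determine the extrema of $\varphi_j(\tau)-\sigma\tau$ between the two points. Thus both Procedure 1 and Kolev's Procedure 1 are calls.

A deterministic method chooses its queries from earlier answers and may announce boxes at any time. Other computation is free. The method is *valid* if, for every system in $\mathcal F$, each announced box contains the zero.

THEOREM 2.3. *There is a constant $C$, depending only on $n$, with the following property. For every valid deterministic method there is a system in $\mathcal F$ on which, before announcing a box of width at most $\varepsilon=2^{-\ell}$ with $\ell\ge2$, the method makes at least*

*a) $n\sqrt{2\ell}-C\log\ell$ calls, if it works by calls;*

*b) $2n\sqrt{\ell}-C\log\ell$ queries, if it uses the two kinds in any order;*

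*c) $\ell/(C\log\ell)-1$ queries, if it uses only point queries.*

*If the method does not depend on $\varepsilon$, one system serves for all $\varepsilon$.*

*Proof.* We answer the queries about each $\varphi_j$ separately and omit the index. We maintain a function $\varphi$ of the admitted kind and numbers $z$, $r>0$ and $1\le\alpha<\beta\le1+\nu$ with two properties.

(i) The interval $[z-2r,z+2r]$ lies in $[-1,1]$, and on it $\varphi$ equals
$$\kappa(\tau)=\max\{\alpha(\tau-z),\beta(\tau-z)\}.$$

(ii) No queried point lies in the window $W=[z-r,z+r]$, and no queried slope lies in $[\alpha,\beta]$.

Initially $z=0$, $r=1/2$, $\alpha=1$, $\beta=1+\nu$ and $\varphi=\kappa$. Write $v=\beta-\alpha$. By convexity, $\varphi\ge\kappa$ everywhere.

Any convex $\tilde\varphi\ge\varphi$ that equals $\varphi$ outside $W$ gives the same answers to all past queries. This is clear for point queries. For a queried slope $\sigma$, the function $\varphi(\tau)-\sigma\tau$ is strictly monotone on $[z-2r,z+2r]$, so its minimizers lie outside $W$. Raising it on $W$ changes neither the minimizers nor the data there.

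*Moving the zero.* Let $0<\eta\le1/16$, and choose

$$\alpha+\eta v\le\tilde\alpha<\tilde\beta\le\beta-\eta v,\qquad0<\delta\le D=\eta vr/2 .$$

Put

$$\tilde z=z-\delta,\qquad\chi(\tau)=\max\{\tilde\alpha(\tau-\tilde z),\tilde\beta(\tau-\tilde z)\},\qquad\tilde\varphi=\max\{\varphi,\chi\}.$$

Since all slopes lie in $[1,2]$,

$$\delta-v|\tau-z|\le\chi(\tau)-\kappa(\tau)\le2\delta-\eta v|\tau-z|. \tag{2.12}$$

The upper bound shows that $\tilde\varphi=\varphi$ outside $W$. Hence $\tilde\varphi$ is of the admitted kind and preserves all past answers. The lower bound shows that $\tilde\varphi=\chi$ for $|\tau-z|\le\delta/v$, because $\delta/v\le r$. As $v\le1/2$, property (i) holds for $\tilde\varphi,\tilde z,\tilde\alpha,\tilde\beta$ with any radius

$$0<\tilde r\le\delta/(4v), \tag{2.13}$$

and the new window lies in $W$. The zero has moved by $\delta$.

*Answering a query.* At the $i$-th query about this function, we make a move with $\eta=\eta_i=1/(16i^2)$ and answer according to the new function.

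For a point query take $\tilde\alpha=\alpha+\eta v$, $\tilde\beta=\beta-\eta v$ and $\tilde r=D/8=\eta vr/16$. The choices $\delta=D/3$, $2D/3$ and $D$ all satisfy (2.13), and they give disjoint windows. Choose one whose window avoids both queried points. Then $v$ is multiplied by $1-2\eta$.

For a slope query let $\sigma_0=(\alpha+\beta)/2$. At least one of the intervals

$$[\alpha+\eta v,\ \sigma_0-\eta v],\qquad[\sigma_0+\eta v,\ \beta-\eta v]$$

avoids the queried slope. Take it as $[\tilde\alpha,\tilde\beta]$, with $\delta=D$ and $\tilde r=\eta r/16$. This satisfies (2.13), and $v$ is multiplied by $(1-4\eta)/2$.

Properties (i) and (ii) persist in both cases. If the queries never end, the functions increase to a limit of the admitted kind. The limit equals each earlier function outside that function's window, so it gives all the answers. The last or limiting functions, one for each $j$, form the required system.

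*Counting.* We have $\prod_i(1-4\eta_i)\ge1-\pi^2/24>1/2$. Hence $v\ge2^{-s-1}\nu$ after $s$ slope queries.

Suppose a box of width at most $2^{-\ell}$ is announced after $q$ point queries and $s$ slope queries about this function. Put $m=q+s$, and let $s_k$ be the number of slope queries before the $k$-th point query. Then

$$r\ge\frac12\prod_{i=1}^m\frac{\eta_i}{16}\ \prod_{k=1}^q\big(2^{-s_k-1}\nu\big).$$

One further move would shift the zero by $\eta_{m+1}vr/2$ without changing any answer. The announced box must contain the zeros of both systems, so this shift is at most $2^{-\ell}$. Taking logarithms gives

$$\ell\le s_1+\dots+s_q+s+C_1(m+1)\log(m+2), \tag{2.14}$$

where $C_1$ depends only on $n$.

After $k$ calls, the sum $s_1+\dots+s_q+s$ is at most $k(k+1)/2$, and $m\le2k$. If $k<\sqrt{2\ell}$, then (2.14) gives $2\ell-k^2=O(\sqrt\ell\log\ell)$. Division by $\sqrt{2\ell}+k$ yields $k\ge\sqrt{2\ell}-O(\log\ell)$.

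For queries in any order, the sum is at most $(q+1)s\le(m+1)^2/4$. The same argument gives $m\ge2\sqrt\ell-O(\log\ell)$. These bounds hold for each of the $n$ functions, which proves a) and b).

Without slope queries the sum is 0. If $m\le\ell$, then $\log(m+2)\le2\log\ell$, so $m+1\ge\ell/(2C_1\log\ell)$. This proves c). □

By (2.11) and part a), the least worst-case number of calls on $\mathcal F$ is

$$(1+o(1))\,n\sqrt{2\log(1/\varepsilon)}\qquad(\varepsilon\to0).$$

In particular, no deterministic method in this model has an order of convergence greater than one on all of $\mathcal F$.

Part c) covers semismooth Newton steps. It also covers interval Newton steps that use exact ranges of derivatives or slopes about a centre chosen from point data, since on $\mathcal F$ those ranges are determined by data at the end points and the centre.

### 2.4. An Example

Let $\varphi(\tau)=\sqrt{\tau^2+\theta^2}$ with $\theta\ge0$, and consider on $[-1,1]^2$ the system

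$$f_i(x)=x_i+\tfrac18\big(\varphi(x_1)-\varphi(x_2)\big),\qquad i=1,2 .$$

Since $f_1-f_2=x_1-x_2$ and $\varphi$ is 1-Lipschitz, $\|x\|\le\frac54\|f(x)\|$. So the origin is the only zero, and it is sharp.

On $[-r,r]^2$, Kolev's chord slopes form the identity matrix. Both components of his interval vector equal $[-\tilde r,\tilde r]$, where $\tilde r=(\varphi(r)-\theta)/8$. His iteration [9, (2.26)] and its linear programming variant [9, (2.20)] therefore both produce the box $[-\tilde r,\tilde r]^2$.

For $\theta=0$ this gives $\tilde r=r/8$, so the convergence is exactly linear. For $\theta>0$ the system is smooth, but $\tilde r\ge r/16$ as long as $r\ge2\theta$. The quadratic phase is thus delayed for $\Omega(\log(1/\theta))$ iterations.

With $h_1=h_2=\varphi/8$, Procedure 1 gives $t=0$ and $V\le1/2$. Procedures 2 and 3 both return $y=0$ and $\rho=0$ at once. This exactness is due to symmetry, but Lemma 2.2 is not. For $\varepsilon=2^{-53}w_0$ it allows at most ten reductions of each side of a box, whatever the functions are.

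## 3. Solving Factorable Systems

### 3.1. Transformation to Separable Form

Let $\psi:X^{(0)}\to R^n$ be computed through auxiliary variables:

$$x_k=\sum_{j<k}\varphi_{kj}(x_j)\quad(n<k\le n'),\qquad\psi_i=\sum_{j\le n'}\varphi_{ij}(x_j)\quad(i\le n). \tag{3.1}$$

Following [21] and [9], products are brought to this form by $ab=((a+b)^2-a^2-b^2)/2$. Maxima and minima are expressed through absolute values.

For each $j>n$, let $X_j^{(0)}$ be a compact interval containing all values of $x_j$. Assume that every function of $x_j$ in (3.1), $j\le n'$, is a difference of convex Lipschitz functions on $X_j^{(0)}$. On the enlarged box define the separable system

$$F_i(z)=\sum_{j\le n'}\varphi_{ij}(z_j)\quad(i\le n),\qquad F_k(z)=z_k-\sum_{j<k}\varphi_{kj}(z_j)\quad(k>n),$$

and assume that control functions for $F$ are given.

THEOREM 3.1. *Under these assumptions, suppose that all $p$ zeros of $\psi$ in $X^{(0)}$ are sharp. Algorithm LP applied to $F$ solves the GS problem for $\psi$ with at most*

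$$Mn'\sqrt{2\log(1/\varepsilon)}+O(1)$$

*calls as $\varepsilon\to0$, where $M\le2^{n'}p$. If every function in (3.1) consists of finitely many pieces with Lipschitz derivatives, the control functions can be chosen so that $Mn'\log\log(1/\varepsilon)+O(1)$ calls suffice.*

*Proof.* Let $\xi(x)\in R^{n'}$ be the vector of all variables computed from $x$ by (3.1). The map $\xi$ is Lipschitz. Let $K_0$ be a common Lipschitz constant of the functions in (3.1). If $x$ consists of the first $n$ components of $z$, then

$$|z_k-\xi_k(x)|\le|F_k(z)|+K_0\sum_{j<k}|z_j-\xi_j(x)|,\qquad k>n .$$

Induction gives $\|z-\xi(x)\|\le C_1\|F(z)\|$, and hence $\|\psi(x)\|\le C_2\|F(z)\|$, with constants independent of $z$. So the zeros of $F$ are exactly the points $\xi(x^*)$ with $\psi(x^*)=0$.

Near such a point, sharpness of $x^*$ gives

$$\|z-\xi(x^*)\|\le\|z-\xi(x)\|+\|\xi(x)-\xi(x^*)\|\le C_3\|F(z)\|.$$

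All zeros of $F$ are therefore sharp. Apply Theorem 2.2 and project the output boxes onto the first $n$ coordinates.

In the piecewise smooth case take $h_j(\tau)=K\tau^2+K\sum_i|\tau-\tau_i|$, where the $\tau_i$ are the break points of the functions of $x_j$ and $K$ is large. Then (2.1) holds. A short interval with a given end point has no break point in its interior, so $v_j(I)=2Kw(I)$ there. Since $v_j$ is bounded, (2.9) holds with some constant, and Theorem 2.2c applies. □

### 3.2. An Illustrative Example

The transformation preserves sharpness but need not preserve regularity. Let $\psi(x)=2x+|x|-|\sin x|$ on $[-1,1]$. Its only zero is 0, and $\psi'(0)=2$. With $x_2=\sin x_1$ we obtain

$$F_1=2x_1+|x_1|-|x_2|,\qquad F_2=x_2-\sin x_1 .$$

At the origin, the left derivative in $x_1$ is $(1,-1)^T$ and the right derivative in $x_2$ is $(-1,1)^T$. These columns are dependent, so the zero is not regular. Algorithm LP nevertheless converges quadratically, with $h_1(\tau)=|\tau|+\tau^2/2$ and $h_2(\tau)=|\tau|$.

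## 4. Conclusion

For separable systems with given control functions and sharp zeros, the GS problem is solved with a bounded number of cuts and $n\sqrt{2\log(1/\varepsilon)}+O(1)$ calls per output box. On the class $\mathcal F$ this leading term is optimal for deterministic methods that work by calls. Quadratic convergence extends from smooth systems to zeros satisfying (2.9), and to almost every right-hand side.

Some limitations remain. The bound on the number of boxes is exponential in $n$, and the factor $M\le2^np$ is not claimed to be optimal. If point and slope queries may be ordered freely and are counted separately, the upper and lower bounds differ by a factor $\sqrt2$. Finally, arithmetic and tangent points are assumed exact, and rounding errors and practical running times have not been studied.
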